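# A Marginal-Density Strategy for the Influence Functions of Causal Decomposition Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal decomposition analysis (CDA) asks how much of a disparity in an outcome would remain if the disparity in one of its causes were removed. Jackson, Chang, Meche and Nguyen (2026) obtained the influence functions of the CDA estimands under allowability specifications by decomposing the tangent space and treating its components one at a time. We give a simpler proof of their theorem. Each estimand integrates the outcome against a product of marginal densities and their reciprocals. Because a marginal density is linear in the distribution of the data, a one-line calculation gives the contribution of every factor. The proof covers discrete, continuous and multivariate variables, and needs no bound on the outcome or the weights. It also covers known and external standard populations.

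## 1 Introduction

CDA, in the formulation of Jackson (2021), compares social groups in two arms of a hypothetical trial. In the observation arm, the groups are standardized on covariates regarded as fair sources of outcome differences. In the intervention arm, the disadvantaged group also receives treatment as comparable members of the advantaged group do. The influence functions of the resulting means determine the efficiency bound and guide the construction of robust estimators.

These influence functions are given in Theorem 1 of Jackson et al. (2026). The proof there splits the observed-data Hilbert space into three orthogonal subspaces for the observation arm and seven for the intervention arm. Six partial derivatives are then put into covariance form by centering and successive changes of measure.

### 1.1 Contributions & Related Literature

We replace those calculations with the single display (7). The simplification comes from differentiating marginal densities instead of conditional densities. The proof uses only the product rule, Fubini's theorem and dominated convergence. It needs no factorization of the observed density, no orthogonal subspaces, no conditional scores and no second-order remainder.

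Several general techniques could also be applied to this problem. Levy (2019) starts from an identity for the derivative of a conditional density and rearranges each resulting term. Kennedy (2022) and Hines et al. (2022) find a candidate quickly by treating the data as discrete or perturbing toward a point mass, after which the candidate must be verified for general distributions. Balkus et al. (2026) combine point-mass calculations with a recursion of Riesz representers. Luedtke (2024) develops a rigorous chain rule, which rests on the differentiability of maps between Hilbert spaces. Our calculation finds the formula and verifies it in the same step, without recursion.

The form of the answer has precedents. Díaz et al. (2021) obtain a similar four-term expression for interventional mediation effects. The closest general statement we know is Theorem 2 of Li and Luedtke (2023), which gives terms like (8) for data fusion. That theorem assumes density ratios bounded above and away from zero. It also conditions each variable on all its predecessors, whereas the CDA intervention ignores the non-allowable covariates.

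The ingredients of the proof also have precedents. Benkeser (2020) writes mediation estimands for discrete data in terms of ratios of cell probabilities before differentiating. Russell et al. (1995) and Darwiche (2000) use the fact that the derivative of a Bayesian network probability with respect to one factor is a marginal divided by that factor. The bounded tilts below are standard (van der Vaart, 1998, Chapter 25). Our contribution is to combine these ideas into a short, complete proof. None of the cited results is assumed.

### 1.2 Motivating Example & Notation

We keep the example and notation of Jackson et al. (2026). The outcome $Y$ is uncontrolled hypertension, $G=1$ marks the disadvantaged group and $G=0$ the advantaged group, and the point of intervention $Z$ is treatment intensification. Covariates are outcome-allowable ($A_y$, e.g., age), intervention-allowable ($A_z$, e.g., baseline blood pressure) or non-allowable ($N$, e.g., neighborhood disadvantage). We abbreviate $A=(A_z,A_y)$.

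The standard population is $\{T=1\}$, where $T=t(G,A_y)$ for a known binary function $t$. The subscripts $g$ and $\mathrm{std}$ on $P$ and $E$ denote conditioning on $G=g$ and on $T=1$.

The observation $O=(G,A_y,A_z,N,Z,Y)$ has density $p$ with respect to a product of $\sigma$-finite measures, one for each variable. Integrals are taken with respect to these measures, and statements about densities hold almost everywhere. A weighted term is zero wherever its weight is zero.

### 1.3 Outline of the Paper

Section 2 defines the estimands and rewrites them in terms of marginal densities. Section 3 states and proves the theorem, and Section 4 concludes. The Supplement, which the theorem does not need, treats the robustness of the sequential weighted regression estimators.

## 2 Causal Decomposition Analysis

### 2.1 Estimands

**Assumption 1 (Overlap).** $P(T=1)>0$, and:

- if $P_{\rm std}(a_y)>0$, then $p(a_y,G=g)>0$ for $g=0,1$;
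- if $P_{\rm std}(a_y)P_1(a_z\mid a_y)>0$, then $P_0(a_z\mid a_y)>0$;
- if $P_{\rm std}(a_y)P_1(n,a_z\mid a_y)P_0(z\mid a)>0$, then $P_1(z\mid n,a)>0$.

These are Assumptions 1, 3 and 5 of Jackson et al. (2026). Their other assumptions supply the interpretation in terms of the hypothetical trial and play no part here. Overlap ensures that drawing the variables from left to right defines the densities

$$
\begin{aligned}
q_g&=P_{\rm std}(A_y)\,P_g(Y\mid A_y),\\
q^*&=P_{\rm std}(A_y)\,P_1(N,A_z\mid A_y)\,P_0(Z\mid A)\,P_1(Y\mid Z,N,A).
\end{aligned}\tag{1}
$$

**Assumption 2 (Finite Means).** $Y$ is integrable under $q_g$ and $q^*$.

The estimands are $\theta_g=E_{q_g}[Y]$ in the observation arm and $\theta_1^*=E_{q^*}[Y]$ in the intervention arm. The nuisance functions are conditional means under the same densities:

$$
\begin{aligned}
\eta_g&=E_{q_g}[Y\mid A_y]=E_g[Y\mid A_y],\\
\mu_1&=E_{q^*}[Y\mid Z,N,A]=E_1[Y\mid Z,N,A],\\
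\zeta_1^*&=E_{q^*}[Y\mid Z,A]=\textstyle\int\mu_1(Z,n,A)P_1(n\mid A)\,dn,\\
\nu_1^*&=E_{q^*}[Y\mid N,A]=\textstyle\int\mu_1(z,N,A)P_0(z\mid A)\,dz,\\
\kappa_1^*&=E_{q^*}[Y\mid A]=E_0[\zeta_1^*\mid A],\\
\eta_1^*&=E_{q^*}[Y\mid A_y]=E_1[\nu_1^*\mid A_y].
\end{aligned}
$$

### 2.2 Prelude to Differentiation

Let $V$ be a subvector of $O$, and let $D$ be a known binary function of $O$. The *margin* $p(V,D=1)$ is the integral of $Dp$ over the variables other than $V$. When $V$ is empty, it is $P(D=1)$. Every factor in (1) is a ratio of two margins:

$$
q_g=\frac{p(A_y,T=1)}{P(T=1)}\cdot\frac{p(Y,A_y,G=g)}{p(A_y,G=g)},\tag{2}
$$

$$
q^*=\frac{p(A_y,T=1)}{P(T=1)}\cdot\frac{p(N,A,G=1)}{p(A_y,G=1)}\cdot\frac{p(Z,A,G=0)}{p(A,G=0)}\cdot\frac{p(Y,Z,N,A,G=1)}{p(Z,N,A,G=1)}.\tag{3}
$$

Both estimands therefore have the form

$$
\theta=\int y\,q,\qquad q=c\prod_k m_k^{\sigma_k},\qquad m_k=p(V_k,D_k=1),\qquad \sigma_k=\pm1,\tag{4}
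$$

with $q=0$ wherever a margin vanishes. Here $c$ is a function that does not depend on $p$. It equals one in (2) and (3).

**Definition 2.1 (Contribution of a Margin).** The contribution of $m_k$ is $\psi_k=D_k\,h_k(V_k)$, where

$$
h_k(V_k)=\frac{q(V_k)}{m_k(V_k)}\,E_q[Y\mid V_k]
$$

and $q(V_k)$ is the density of $V_k$ under $q$. We set $h_k=0$ where $q(V_k)=0$.

A *submodel* is a family of densities $p^\epsilon$ that satisfy Assumptions 1 and 2 for $\epsilon$ in an open interval around zero, with $p^0=p$ and $\dot p=Sp$. A dot denotes the derivative at $\epsilon=0$, and the score $S$ has mean zero and finite variance. Submodels with several parameters are treated one coordinate at a time.

**Definition 2.2 (Regular Submodel).** A submodel is regular if derivatives and integrals can be interchanged in (4), meaning that:

- (R1) $\dot m_k$ is the integral of $D_kSp$ over the variables other than $V_k$;
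- (R2) $\dot q$ exists and $\dot\theta=\int y\,\dot q$;
- (R3) the resulting integrals, $\int yq\,\dot m_k/m_k$ and $E[\psi_kS]$, converge absolutely.

This spells out the interchange conditions that Jackson et al. (2026) assume throughout their proof. It places no further restriction on $p$, because we show that every *bounded tilt* $p^\epsilon=(1+\epsilon S)p$, with $S$ bounded and of mean zero, is regular.

## 3 Influence Functions for the Observation and Intervention Arms

**Theorem 1 (Jackson et al., 2026).** *Under Assumptions 1 and 2, the influence functions of $\theta_g$ and $\theta_1^*$ are*

$$
\varphi_{\theta_g}=\frac{I(G=g)}{P(G=g)}\frac{P_{\rm std}(A_y)}{P_g(A_y)}\,(Y-\eta_g)+\frac{T}{P(T=1)}\,(\eta_g-\theta_g),\tag{5}
$$

$$
\begin{aligned}
\varphi_{\theta_1^*}={}&\frac{G}{P(G=1)}\frac{P_{\rm std}(A_y)}{P_1(A_y)}\frac{P_0(Z\mid A)P_1(N\mid A)}{P_1(Z,N\mid A)}\,(Y-\mu_1)\\
&+\frac{1-G}{P(G=0)}\frac{P_{\rm std}(A_y)}{P_0(A_y)}\frac{P_1(A_z\mid A_y)}{P_0(A_z\mid A_y)}\,(\zeta_1^*-\kappa_1^*)\\
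&+\frac{G}{P(G=1)}\frac{P_{\rm std}(A_y)}{P_1(A_y)}\,(\nu_1^*-\eta_1^*)\\
&+\frac{T}{P(T=1)}\,(\eta_1^*-\theta_1^*).
\end{aligned}\tag{6}
$$

*That is, for each estimand $\theta$, the displayed $\varphi$ is the unique integrable mean-zero function such that $\dot\theta=E[\varphi S]$ along every regular submodel.*

When $\varphi$ has finite variance, as the original Hilbert space formulation presupposes, it is thus the efficient influence function in the nonparametric model.

Jackson et al. also state two variants and omit their proofs. If $P_{\rm std}$ is known, the terms containing $T$ are dropped. If $T=1$ marks an external sample, each event $\{G=g\}$ becomes $\{G=g,T=0\}$. All three cases follow from one lemma.

**Lemma 3.1.** *Let $q$ be a density of the form (4) with $E_q|Y|<\infty$. Then $E[\psi_k]=\theta$ for each $k$, and along every regular submodel*

$$
\dot\theta=E\Big[S\sum_k\sigma_k\psi_k\Big].
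$$

*Moreover, every bounded tilt is regular.*

*Proof.* By Definition 2.1, integrating $yq$ over the variables other than $V_k$ gives $h_km_k$. Hence $E|\psi_k|\le E_q|Y|$ and $E[\psi_k]=\int h_km_k=\theta$. Along a regular submodel,

$$
\dot\theta=\int y\,\dot q
=\sum_k\sigma_k\int y\,q\,\frac{\dot m_k}{m_k}
=\sum_k\sigma_k\int h_k\,\dot m_k
=\sum_k\sigma_k\,E[\psi_kS].\tag{7}
$$

The four equalities use, in order, (R2), the product rule, integration over the variables other than $V_k$, and (R1). Fubini's theorem applies by (R3). The set $\{q=0\}$ contributes nothing: there $q^\epsilon\ge0$ has a minimum at $\epsilon=0$, so $\dot q=0$.

Now take a tilt with $|S|\le M$. It has the same support as $p$, and $m_k^\epsilon=m_k(1+\epsilon s_k)$, where $s_k=E[S\mid V_k,D_k=1]$ satisfies $|s_k|\le M$. This gives (R1). It also gives (R3), with both absolute integrals at most $M\,E_q|Y|$. Finally,

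$$
q^\epsilon=q\prod_k(1+\epsilon s_k)^{\sigma_k}.
$$

For $|\epsilon|\le 1/(2M)$, the product and its derivative in $\epsilon$ are bounded by a constant. Since $|y|q$ is integrable, the tilt satisfies Assumption 2, and dominated convergence gives (R2). ∎

*Proof of Theorem 1.* Put $\varphi=\sum_k\sigma_k\psi_k$. By the lemma, $\dot\theta=E[\varphi S]$ along every regular submodel, and $E[\varphi]=\theta\sum_k\sigma_k=0$. If $\varphi+\Delta$ also has these properties, the bounded tilt with $S=\operatorname{sign}\Delta-E[\operatorname{sign}\Delta]$ gives $E|\Delta|=E[\Delta S]=0$. So $\varphi$ is unique, and it remains to write it out.

Each fraction in (2) or (3) has the form $p(X,W,D=1)/p(W,D=1)$. By (1), it is the conditional density of $X$ given $W$ under $q$. Its two margins therefore carry the same weight, almost surely on $\{D=1\}$:

$$
\frac{q(X,W)}{p(X,W,D=1)}=\frac{q(W)}{p(W,D=1)}.
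$$

Together they contribute

$$
D\,\frac{q(W)}{p(W,D=1)}\,\big\{E_q[Y\mid X,W]-E_q[Y\mid W]\big\}.\tag{8}
$$

**Part 1: the observation arm.** The fractions of (2), read from right to left, give the two terms of (5):

| $D$ | $q(W)$ | $p(W,D=1)$ | Difference in (8) |
|---|---|---|---|
| $I(G=g)$ | $P_{\rm std}(A_y)$ | $P(G=g)P_g(A_y)$ | $Y-\eta_g$ |
| $T$ | $1$ | $P(T=1)$ | $\eta_g-\theta_g$ |

**Part 2: the intervention arm.** The fractions of (3), read from right to left, give:

| $D$ | $q(W)$ | $p(W,D=1)$ | Difference in (8) |
|---|---|---|---|
| $G$ | $P_{\rm std}(A_y)P_1(N,A_z\mid A_y)P_0(Z\mid A)$ | $P(G=1)P_1(A_y)P_1(Z,N,A_z\mid A_y)$ | $Y-\mu_1$ |
| $1-G$ | $P_{\rm std}(A_y)P_1(A_z\mid A_y)$ | $P(G=0)P_0(A_y)P_0(A_z\mid A_y)$ | $\zeta_1^*-\kappa_1^*$ |
| $G$ | $P_{\rm std}(A_y)$ | $P(G=1)P_1(A_y)$ | $\nu_1^*-\eta_1^*$ |
| $T$ | $1$ | $P(T=1)$ | $\eta_1^*-\theta_1^*$ |

After cancelling $P_1(A_z\mid A_y)$ in the first row, these are the four terms of (6). ∎

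*Proof of the two variants.* If $P_{\rm std}$ is known, take $c=P_{\rm std}(A_y)$ in (4). This removes the first fraction of (2) and (3), and hence the last row of each table.

For an external sample, include $T$ in $O$ and give the unrecorded variables a placeholder value when $T=1$. The lemma allows arbitrary indicators $D_k$, so the same proof applies with $\{G=g,T=0\}$ in place of $\{G=g\}$. ∎

## 4 Conclusion

The influence functions of CDA can be read directly from the identifying densities. Each margin contributes a weighted conditional mean of the outcome, with a plus sign for a numerator and a minus sign for a denominator. The residuals in (5) and (6) arise because the two margins of a conditional density share a weight.

The argument does not depend on the number of fractions. An analyst who adds a second point of intervention with its own allowable covariates obtains one term (8) for each factor of the new identifying density, with no further differentiation.

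## References

Balkus, S. V., Testa, C. and Hejazi, N. S. (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Benkeser, D. (2020). Nonparametric inference for interventional effects with multiple mediators. arXiv:2001.06027.

Darwiche, A. (2000). A differential approach to inference in Bayesian networks. *Conference on Uncertainty in Artificial Intelligence*.

Díaz, I., Hejazi, N. S., Rudolph, K. E. and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika* 108, 627–641.

Hines, O., Dukes, O., Diaz-Ordaz, K. and Vansteelandt, S. (2022). Demystifying statistical learning based on efficient influence functions. *The American Statistician* 76, 292–304.

Jackson, J. W. (2021). Meaningful causal decompositions in health equity research. *Epidemiology* 32, 282–290.

Jackson, J. W., Chang, T.-H., Meche, A. and Nguyen, T. Q. (2026). Estimation strategies for causal decomposition analysis with allowability specifications. arXiv:2602.07825.

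Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Levy, J. (2019). Tutorial: deriving the efficient influence curve for large models. arXiv:1903.01706.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110, 1041–1054. Theorem numbering as in arXiv:2111.14945.

Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.

Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Russell, S., Binder, J., Koller, D. and Kanazawa, K. (1995). Local learning in probabilistic networks with hidden variables. *International Joint Conference on Artificial Intelligence*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Supplemental Material

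### A.1 Robustness of the Sequential Weighted Regression (SWR) Estimators

Jackson et al. (2026) also prove, one estimator at a time, that their four SWR estimators are multiply robust. Working with $q^*$ lets their reasoning be given once. See Rotnitzky et al. (2017) for related results on the longitudinal g-formula.

An SWR estimator uses nested vectors $U_0\supset U_1\supset\dots\supset U_J$, with $U_0=(Y,Z,N,A)$ and $U_J=A_y$. Starting from $Y$, step $j$ fits a weighted regression of the previous fit on $U_j$ in a population with density $r_j$. The last fit is averaged over the standard population. The first step always removes $Y$, in group 1. The later steps are as follows.

| Estimator | Variables removed, and population used |
|---|---|
| Z-Model | $(Z,N,A_z)$, in group 1 with $Z$ redrawn from $P_0(Z\mid A)$ |
| N-Model | $(Z,N)$, in group 0 with $N$ redrawn from $P_1(N\mid A)$; then $A_z$, in group 1 |
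| Z-Bridge | $N$, in group 1 with $Z$ replaced by an independent draw; then $Z$, in group 0; then $A_z$, in group 1 |
| N-Bridge | $Z$, in group 0 with $N$ replaced by an independent draw; then $(N,A_z)$, in group 1 |

As in the original, the modeling estimators must draw from a consistently estimated density. The bridging draws must have enough support that $r_j(U_j)>0$ wherever $q^*(U_j)>0$. Comparing the table with (1) shows that, at every step,

$$
r_j(U_{j-1}\mid U_j)=q^*(U_{j-1}\mid U_j)\qquad\text{wherever }q^*(U_j)>0.\tag{9}
$$

We also keep the original convergence assumptions. The fits and weights have limits $f_j$ and $w_j$, with $f_0=Y$ and each $f_j$ integrable under $q^*$. The estimator converges to $E_{\rm std}[f_J]$, and each regression is mean-recovering: $E_{r_j}[w_j(f_{j-1}-f_j)]=0$.

**Proposition A.1 (Jackson et al., 2026).** *Suppose that at each step either the regression is correct, $f_j=E_{r_j}[f_{j-1}\mid U_j]$, or the weight is correct, $w_j=q^*(U_j)/r_j(U_j)$. Then the estimator is consistent for $\theta_1^*$.*

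*Proof.* By (9),

$$
E_{q^*}[f_{j-1}-f_j]=E_{r_j}\!\left[\frac{q^*(U_j)}{r_j(U_j)}\,(f_{j-1}-f_j)\right].
$$

The right side vanishes by conditioning on $U_j$ in the first case, and by mean recovery in the second. Summing over $j$ gives $E_{\rm std}[f_J]=E_{q^*}[f_J]=E_{q^*}[Y]=\theta_1^*$. ∎

The four estimators have $J=2,3,4,3$, which gives their 4, 8, 16 and 8 routes to consistency.

In the second N-Bridge step, $A_y$ comes from group 0, so the correct weight contains the factor $P_{\rm std}(A_y)/P_0(A_y)$. Jackson et al. use this factor when defining the estimator. The group 1 factor printed in their consistency condition and its proof appears to be a misprint.
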